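\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\epsilon}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\sol}{\mathrm{sol}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\LR}{\mathit{LR}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Envy-Free Pricing When Every Item Has a Market Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study unit-demand envy-free pricing with unlimited supply when each item has
a market value: the positive valuations of any one item lie within a fixed
factor $h$ of each other. We prove that the approximation threshold of this
problem is the root $\gamma(h)\geq 1$ of $\gamma-\ln\gamma=1+\ln h$. A uniform
discount achieves this ratio in polynomial time, and every smaller constant is
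NP-hard to achieve. The hardness follows from a general result: under any
subset-closed restriction on the set of valuations an item may have, every gap
between welfare and optimal profit is also an NP-hardness gap. Assuming
$\mathrm{P}\neq\mathrm{NP}$, such a restriction admits a constant factor
approximation if and only if the valuations of each item meet a bounded number
of intervals between consecutive powers of two. We also show that, under every
such restriction, the worst-case integrality gap of five known MIP formulations
equals the worst-case welfare gap.
\end{abstract}

\keywords{envy-free pricing, unit-demand auctions, approximation threshold,
integrality gap}

\section{Introduction}

A seller who posts prices for several items competes against himself, since a
low price meant for one consumer may attract another who would have paid more
for something else. The \emph{unit-demand envy-free pricing problem}, studied by
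Aggarwal et al.~\cite{AFMZ04} and Guruswami et al.~\cite{GHKKKM05}, isolates
this difficulty. The seller knows the value of each item to each bidder and has
an unlimited supply. He chooses prices to maximize his profit, and each bidder
takes an item of maximum utility, if that utility is non-negative.

With $n$ bidders, a single price for all items gives an
$\Oh(\ln n)$-approximation, and the problem is APX-hard even if all positive
valuations are $1$ or $2$~\cite{GHKKKM05}. Briest~\cite{Briest08} gave evidence
that no constant ratio is possible. Chalermsook, Laekhanukit, and
Nanongkai~\cite{CLN13} ruled out the ratio $\ln^{1-\eps}n$, under an assumption
stronger than $\mathrm{P}\neq\mathrm{NP}$. These two results hold even if each
bidder gives the same value to all the items he wants. If all positive
valuations of the instance lie in $[1,h]$, a single price has ratio $1+\ln h$;
see Berbeglia and Joret~\cite{BJ20}. Krauthgamer, Mehta, and Rudra~\cite{KMR11}
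designed LP-rounding algorithms for markets with a small range of budgets.

Fernandes, Ferreira, Franco, and Schouery~\cite{FFFS13} looked for a variant of
the problem with a constant factor approximation. They showed that confining the
prices to a geometric series is unlikely to give one. In a separate part of
their paper, they compared five MIP formulations on random instances. Two of
their three generators assign a \emph{market value} to each item and draw the
valuations of the interested bidders around it. This suggests another
candidate. How well can the problem be approximated if the bidders who want an
item roughly agree on its value, while the market values and the sets of wanted
items are arbitrary?

Two earlier works are close to this question. Gallego and Berbeglia~\cite{GB21}
analyze the best multiple of a fixed price vector. They obtain the ratio
$1+\ln h$ under a monotonicity assumption on a weighted sum of the demands,
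which can fail in our setting. Chawla, Teng, and
Tzamos~\cite[Theorem~1.3]{CTT19}, building on Briest et al.~\cite{BCKW10},
analyze the same pricings with no such assumption. Their theorem, applied to one
bidder at a time, gives the ratio $2\ln(2h)$ when the valuations of each item
agree within a factor $h$. We know of no earlier hardness result that matches an
algorithm for this class, for any $h>1$.

\subsection{Our Results}

We answer the question for every fixed $h\geq1$. Let $\gamma(h)$ be the unique
root in $[1,\infty)$ of
\[ \gamma-\ln\gamma \;=\; 1+\ln h. \]
If the positive valuations of each item are within a factor $h$ of each other,
then the problem has a polynomial-time $\gamma(h)$-approximation, and it is
NP-hard to approximate within any smaller constant (Theorem~\ref{thm:main}).
We have $\gamma(1+d)=1+\sqrt{2d}+\Oh(d)$ for small $d$, and
$\gamma(h)=\ln h+\ln\ln h+1+o(1)$ for large $h$. For instance,
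$\gamma(1.1)\approx1.502$ and $\gamma(2)\approx2.678$. So a disagreement of ten
percent already rules out a $3/2$-approximation, unless
$\mathrm{P}=\mathrm{NP}$.

The algorithm offers all items at a common discount. Its analysis is that of
Chawla et al.\ with one parameter optimized. Our contribution is the proof that
it cannot be improved, which has two steps. The \emph{welfare} of an instance is
the sum, over the bidders, of their highest valuations. We first build instances
whose ratio of welfare to optimal profit approaches $\gamma(h)$. We then show
that \emph{any} instance with such a gap yields NP-hardness for every smaller
factor, and that the reduction gives no item a new positive valuation
(Theorem~\ref{thm:hard}). The reduction starts from the hardness of agnostic
learning proved by Feldman, Guruswami, Raghavendra, and Wu~\cite{FGRW12}. The
statement is in the spirit of Raghavendra's conversion of integrality gaps into
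Unique Games hardness~\cite{Raghavendra08}.

The second step applies to every subset-closed restriction on the set of
positive valuations of an item, and it has further consequences. The threshold
is $3/2$ when the positive valuations are $1$ or $2$, and $1+\ln h$ when they
all lie in $[1,h]$. Assuming $\mathrm{P}\neq\mathrm{NP}$, a restriction admits a
constant factor approximation exactly when the number of intervals
$[2^z,2^{z+1})$ met by the valuations of an item is bounded. If the maximum is
$k$, the best ratio is $\Theta(k)$. If the restriction also bounds the ratio
between two valuations of an item, the threshold is exactly the worst-case
welfare gap. Finally, under every restriction, this gap is the worst-case
integrality gap of each of the five formulations compared in~\cite{FFFS13}.

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:gap} gives the
algorithm and the gap instances, and Sect.~\ref{sec:hard} gives the reduction.
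General restrictions are treated in Sect.~\ref{sec:general} and the formulations
in Sect.~\ref{sec:mip}. Section~\ref{sec:final} lists what remains open. Two
proofs are in the appendix.

\section{Model and Notation}\label{sec:model}

An instance is a non-negative rational matrix $v$, not identically zero, indexed
by a set $I$ of $m$ items and a set $B$ of $n$ bidders. As in~\cite{FFFS13}, we
write $R_i=\max_b v_{ib}$, $S_b=\max_i v_{ib}$, and $V=\max_{i,b}v_{ib}$. An
item $i$ with $v_{ib}=S_b$ is a \emph{favorite} of $b$.

\begin{definition}
A \emph{pricing} is a non-negative vector $p$ indexed by $I$. Under $p$, bidder
$b$ selects the lexicographically largest of the pairs $(0,0)$ and
$(v_{ib}-p_i,\,p_i)$, for $i\in I$. The entries of this pair are his
\emph{utility} and his \emph{payment}. The sum of the payments is the
\emph{profit} $\sol_v(p)$, and $\opt(v)=\max_p\sol_v(p)$.
\end{definition}

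Thus $\sol_v(p)$ is the profit of the best envy-free allocation for $p$. We
sometimes regard the pair $(0,0)$ as a \emph{null item}, of value and price
zero. An item that a bidder values at zero affects neither his utility nor his
payment.

\begin{definition}
Let $T_i$ be the set of positive valuations of item $i$. An \emph{item
restriction} is a family $\F$ of finite sets of positive rationals that is
closed under taking subsets and has a non-empty member. An
\emph{$\F$-instance} is an instance with $T_i\in\F$ for every $i$.
\end{definition}

\begin{definition}
For a real $h\geq1$, the \emph{market value restriction} $\M_h$ consists of the
finite sets $T$ of positive rationals such that $t\leq ht'$ for all $t,t'\in T$.
\end{definition}

\begin{definition}
The \emph{welfare} of $v$ is $W(v)=\sum_b S_b$. The \emph{welfare gap}
$\Gamma(\F)$ is the supremum of $W(v)/\opt(v)$ over all $\F$-instances $v$.
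\end{definition}

No bidder pays more than $S_b$, so $1\leq\Gamma(\F)\leq\infty$. A restriction is
always fixed, and an algorithm for it is promised an $\F$-instance.

\begin{definition}
A restriction $\F$ has \emph{approximation threshold} $\rho$ if the problem on
$\F$-instances has a polynomial-time $c$-approximation for every constant
$c>\rho$, and is NP-hard to approximate within every constant $c$ with
$1\leq c<\rho$.
\end{definition}

\section{The Welfare Gap under Market Values}\label{sec:gap}

A \emph{uniform discount} is a pricing $\alpha R=(\alpha R_i)_{i\in I}$ with
$0<\alpha\leq1$. Let $W_h(v)$ be the sum of $S_b$ over the bidders $b$ that have
a favorite item $i$ with $R_i\leq hS_b$. For an $\M_h$-instance,
$W_h(v)=W(v)$. The proof of the next lemma follows~\cite[Lemma~3.1]{CTT19}.

\begin{lemma}\label{lem:discount}
For every instance $v$, a most profitable uniform discount can be found in
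polynomial time. Its profit is at least $W_h(v)/\gamma(h)$ for every $h\geq1$.
\end{lemma}

\begin{proof}
For each bidder $b$, consider the zero function and the functions
$\alpha\mapsto v_{ib}-\alpha R_i$. Call $\alpha\in(0,1]$ a breakpoint if
$\alpha=1$ or two distinct functions of one bidder cross at $\alpha$. There are
$\Oh(nm^2)$ breakpoints, and they cut $(0,1]$ into intervals. Inside an
interval, every bidder keeps the same choice. That choice still has maximum
utility at the right endpoint, where the prices are no lower. So the best profit
$A$ is attained at a breakpoint, and we can try them all.

Let $U(\alpha)$ be the sum of the utilities under $\alpha R$. This function is
continuous and piecewise linear, and $U(1)=0$. A bidder who takes item $i$ pays
$\alpha R_i$ and contributes $-R_i$ to the slope of $U$. Hence
$-\alpha U'(\alpha)=\sol_v(\alpha R)\leq A$ away from the breakpoints. Under
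$\beta R$, a bidder counted in $W_h(v)$ has utility at least $(1-\beta h)S_b$.
Therefore, for $0<\beta<1$,
\[ (1-\beta h)\,W_h(v)\;\leq\;U(\beta)\;=\;-\int_\beta^1U'(\alpha)\,d\alpha
   \;\leq\;A\ln(1/\beta). \]
For $h>1$, put $\gamma=\gamma(h)$ and $\beta=1/(h\gamma)$. Then
$1-\beta h=(\gamma-1)/\gamma$ and $\ln(1/\beta)=\gamma-1$, so
$A\geq W_h(v)/\gamma$. The case $h=1$ follows by letting $h$ decrease to $1$.
\qed
\end{proof}

With one item, the welfare gap is only $1+\ln h$. We now show that, with many
items, no pricing has a better guarantee than the uniform discount. In our
instances, each bidder is at the low end of the valuations of his favorite item,
and at the high end for cheaper items.

\begin{theorem}\label{thm:gap}
For every $h\geq1$, we have $\Gamma(\M_h)=\gamma(h)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:discount}, it suffices to show that $\Gamma(\M_h)\geq c$
whenever $1<c<\gamma(h)$. Take integers $t\geq2$ and $L\geq1$, and put
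$\lambda=1/t$, $q=1/(1-\lambda)$, and $r=\lceil(c-1)t\rceil$. The items are
$0,\dots,L+r$, and the bidders have types $0,\dots,L$. A bidder of type $j$ has
valuations
\[ v_{ij}=\begin{cases}
 q^i & \text{if } i\leq j,\\
 q^j\bigl(1+(i-j)\lambda\bigr) & \text{if } j\leq i\leq j+r,\\
 0 & \text{if } i>j+r.
\end{cases} \]
Let $w_j=q^{-j}-q^{-j-1}=\lambda q^{-j}$ for $j<L$, and $w_L=q^{-L}$. There are
$t^Lw_j$ bidders of type $j$, which is an integer. Their highest valuation is
$q^j(1+r\lambda)$, so
\begin{equation}\label{eq:welfare}
 W(v)=t^L(1+L\lambda)(1+r\lambda).
\end{equation}

Every positive valuation of item $i$ equals $q^ig(a)$ for some
$a\in\{0,\dots,r\}$, where $g(a)=(1-\lambda)^a(1+a\lambda)$. The function $g$ is
decreasing, because $(1-\lambda)(1+(a+1)\lambda)=1+a\lambda-(a+1)\lambda^2$.
Also $g(0)=1$, and $1/g(r)\to e^{c-1}/c$ as $t\to\infty$. This limit is less
than $h$, since $1<c<\gamma(h)$. Fix $t$ with $1/g(r)\leq h$. Then $v$ is an
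$\M_h$-instance for every $L$.

We bound the profit by a discrete form of Myerson's virtual value
argument~\cite{Myerson81}. For every $j<L$ and every item $i$,
\begin{equation}\label{eq:virtual}
 q^{-j}v_{ij}-q^{-j-1}v_{i,j+1}\;\leq\;\lambda .
\end{equation}
Indeed, the left side is $\lambda q^{i-j}$ if $i\leq j$, and it is $\lambda$ if
$j<i\leq j+r$. It is at most zero if $i>j+r$ or if $i$ is the null item.

Fix any pricing, and let $u_j$ and $\pi_j$ be the utility and the payment of
type $j$. If type $j<L$ takes item $i$, then $\pi_j=v_{ij}-u_j$. Type $j+1$
could take the same item, so $\pi_j\geq v_{i,j+1}-u_{j+1}$.
By~\eqref{eq:virtual},
\[ w_j\pi_j\;=\;q^{-j}\pi_j-q^{-j-1}\pi_j
   \;\leq\;\lambda-q^{-j}u_j+q^{-j-1}u_{j+1}. \]
For the last type, $w_L\pi_L\leq1+r\lambda-q^{-L}u_L$. When we add these
inequalities, the utilities telescope to $-u_0\leq0$. Hence
$\opt(v)\leq t^L(1+L\lambda+r\lambda)$. The ratio of~\eqref{eq:welfare} to this
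bound tends to $1+r\lambda\geq c$ as $L\to\infty$. \qed
\end{proof}

The Characteristics and Popularity generators of~\cite{FFFS13} use Gaussian
noise, so their instances do not belong to one fixed $\M_h$.
Lemma~\ref{lem:discount} still applies to them, even if an adversary chooses the
graph and the market values. The proof is in Appendix~\ref{app:gauss}.

\begin{proposition}\label{prop:gauss}
Fix $d>0$. Take any bipartite graph on $I\cup B$ with $N$ edges, and any numbers
$\mu_i>0$ and $0\leq\sigma_i\leq d\mu_i$. Let
$v_{ib}=\max\{0,\mu_i+\sigma_iZ_{ib}\}$ on the edges, where each $Z_{ib}$ is a
standard Gaussian, and let $v_{ib}=0$ elsewhere. As $N\to\infty$, the expected
welfare is at most $(\frac12+o(1))\ln\ln N$ times the expected profit of the
best uniform discount.
\end{proposition}

\section{Hardness of Beating the Welfare Gap}\label{sec:hard}

We use the following result of Feldman et al. It is their Theorem~1.1, in the
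gap form for disjunctions that their reduction
establishes~\cite[Sects.~2 and~5]{FGRW12}.

\begin{theorem}[\cite{FGRW12}]\label{thm:fgrw}
For every constant $\eta>0$, given a list of Boolean vectors labeled $0$ or $1$,
it is NP-hard to distinguish between the following cases. \textup{(Yes)} Some
disjunction of literals agrees with at least a $1-\eta$ fraction of the labels.
\textup{(No)} Every halfspace agrees with at most a $\frac12+\eta$ fraction of
the labels.
\end{theorem}

We first restate it in terms of sets. Let $\cE_0$ and $\cE_1$ be non-empty lists
of non-empty subsets of a finite set $X$. For $A\subseteq X$ and
$\sigma\in\{0,1\}$, let $f_\sigma(A)$ be the fraction of the members of
$\cE_\sigma$ that intersect $A$.

\begin{lemma}\label{lem:sets}
For every constant $\delta>0$, given $X$, $\cE_0$, and $\cE_1$, it is NP-hard to
distinguish between the following cases.
\textup{(Yes)} Some $A\subseteq X$ has $f_1(A)\geq1-\delta$ and
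$f_0(A)\leq\delta$.
\textup{(No)} Every $A\subseteq X$ has $|f_1(A)-f_0(A)|\leq\delta$.
\end{lemma}

\begin{proof}
We may assume $\delta<1/3$. Apply Theorem~\ref{thm:fgrw} with $\eta=\delta/4$,
and let $\theta$ be the fraction of labels equal to $1$. Constant functions are
halfspaces, so $|\theta-\frac12|>\eta$ excludes the No case. Hence we may assume
$|\theta-\frac12|\leq\eta$.

Let $X$ be the set of literals. For each vector with label $\sigma$, put the set
of literals that it satisfies into $\cE_\sigma$. The disjunction of the literals
in $A$ has agreement
\[ a(A)=\theta f_1(A)+(1-\theta)(1-f_0(A)). \]
In the Yes case, some $A$ has $\theta(1-f_1(A))+(1-\theta)f_0(A)\leq\eta$, and
both $\theta$ and $1-\theta$ are at least $1/4$. So $1-f_1(A)$ and $f_0(A)$ are
at most $\delta$. In the No case, $|a(A)-\frac12|\leq\eta$ for every $A$, since
a disjunction and its negation are both halfspaces. Moreover, $a(A)$ is within
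$\eta$ of $\frac12(1+f_1(A)-f_0(A))$. So $|f_1(A)-f_0(A)|\leq4\eta=\delta$. \qed
\end{proof}

The reduction replaces each item of a fixed instance by many variants, and each
bidder wants only some of them. In the Yes case, the seller can use the variants
to charge almost every bidder a personal price. In the No case, all bidders face
almost the same distribution of prices.

\begin{theorem}\label{thm:hard}
For every item restriction $\F$ and every constant $c$ with
$1\leq c<\Gamma(\F)$, it is NP-hard to approximate the optimal profit of an
$\F$-instance within a factor $c$.
\end{theorem}

\begin{proof}
Fix an $\F$-instance $v$ with $W(v)>c\cdot\opt(v)$. Its parameters $m$, $n$, and
$V$ are constants. We may assume that every $S_b$ is positive, and we fix a
favorite item $i(b)$ of each bidder $b$. Choose $\delta>0$ such that
\begin{equation}\label{eq:delta}
 (1-n\delta)\,W(v)\;>\;c\,\bigl(\opt(v)+4mn\delta V\bigr).
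\end{equation}

Given $X$, $\cE_0$, and $\cE_1$ as in Lemma~\ref{lem:sets}, we build an instance
$v^*$. Let $\Omega=(\cE_0\times\cE_1)^{I\times B}$, where repeated members of a
list count as distinct. An element $\omega\in\Omega$ assigns sets
$E^0_{ia}\in\cE_0$ and $E^1_{ia}\in\cE_1$ to each $(i,a)\in I\times B$. The
items of $v^*$ are the triples $(i,a,x)\in I\times B\times X$, and its bidders
are the pairs $(b,\omega)\in B\times\Omega$. Bidder $(b,\omega)$ values item
$(i,a,x)$ at $v_{ib}$ if
\[ a=b \text{ and } x\in E^1_{ia},\qquad\text{or}\qquad
   a\neq b\text{ and } x\in E^0_{ia}, \]
and at zero otherwise. The construction takes polynomial time. The positive
valuations of $(i,a,x)$ form a subset of $T_i$, so $v^*$ is an $\F$-instance.
Below, $\omega$ is uniformly random, so all the sets $E^\sigma_{ia}$ are
independent.

\smallskip\noindent\emph{Yes case.}
For each $a\in B$ and $x\in A$, give item $(i(a),a,x)$ the price $S_a$. Give all
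other items the price $V+1$. Fix $b$. With probability at least $1-n\delta$, the
set $E^1_{i(b)b}$ intersects $A$ and no set $E^0_{i(a)a}$ with $a\neq b$ does.
Then $(b,\omega)$ has an item of non-negative utility, and all such items cost
$S_b$. Hence
\[ \opt(v^*)\;\geq\;|\Omega|\,(1-n\delta)\,W(v). \]

\smallskip\noindent\emph{No case.}
Fix any pricing $p$ of $v^*$, and define the independent random variables
\[ Y^\sigma_{ia}=\min\{p_{(i,a,x)}:x\in E^\sigma_{ia}\}. \]
Call $K\subseteq[0,\infty)$ \emph{initial} if $0\leq y'\leq y\in K$ implies
$y'\in K$. For such a set, $Y^\sigma_{ia}\in K$ exactly when $E^\sigma_{ia}$
intersects $\{x:p_{(i,a,x)}\in K\}$. Every interval $J\subseteq[0,\infty)$ is
the difference of two nested initial sets, so
\begin{equation}\label{eq:interval}
 \bigl|\Pr[Y^1_{ia}\in J]-\Pr[Y^0_{ia}\in J]\bigr|\;\leq\;2\delta .
\end{equation}

For a non-negative array $y=(y_{ia})$, let $\phi_b(y)$ be the second entry of
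the lexicographically largest of the pairs $(0,0)$ and
$(v_{ib}-y_{ia},\,y_{ia})$, for $(i,a)\in I\times B$. Among items of equal value
to a bidder, only the cheapest matters. This has two consequences. First, bidder
$(b,\omega)$ pays $\phi_b(Y^{(b)})$, where $Y^{(b)}$ is obtained from the array
$Y^0$ by replacing the $m$ entries $Y^0_{ib}$ with $Y^1_{ib}$. Second,
$\phi_b(Y^0)$ is the payment of $b$ in the instance $v$ under the pricing
$P_i=\min_aY^0_{ia}$. This pricing does not depend on $b$, so for every $\omega$
\begin{equation}\label{eq:common}
 \sum_{b\in B}\phi_b(Y^0)\;=\;\sol_v(P)\;\leq\;\opt(v).
\end{equation}

It remains to compare $\phi_b(Y^{(b)})$ with $\phi_b(Y^0)$. Fix all entries of
$y$ except $y_{ib}$. The pair $(v_{ib}-y_{ib},\,y_{ib})$ is larger than all the
other pairs exactly when $y_{ib}$ lies in some initial set. On that set
$\phi_b=y_{ib}$, and outside it $\phi_b$ is constant. So, for every $s$, the
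values of $y_{ib}$ with $\phi_b>s$ form at most two disjoint intervals.
By~\eqref{eq:interval}, substituting $Y^1_{ib}$ rather than $Y^0_{ib}$ for
$y_{ib}$ changes $\Pr[\phi_b>s]$ by at most $4\delta$. As $0\leq\phi_b\leq V$,
integration over $s$ shows that $\Ex\,\phi_b$ changes by at most $4\delta V$. By
independence, we can make the $m$ replacements one at a time, conditioning on
the other entries each time. Thus
$\Ex\,\phi_b(Y^{(b)})\leq\Ex\,\phi_b(Y^0)+4m\delta V$. With~\eqref{eq:common},
\[ \sol_{v^*}(p)\;=\;|\Omega|\sum_{b\in B}\Ex\,\phi_b(Y^{(b)})
   \;\leq\;|\Omega|\,\bigl(\opt(v)+4mn\delta V\bigr). \]
By~\eqref{eq:delta}, a $c$-approximation of $\opt(v^*)$ separates the two cases.
\qed
\end{proof}

Lemma~\ref{lem:discount} and Theorems~\ref{thm:gap} and~\ref{thm:hard} together
give our main result.

\begin{theorem}\label{thm:main}
For every fixed $h\geq1$, the unit-demand envy-free pricing problem on
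$\M_h$-instances has a polynomial-time $\gamma(h)$-approximation, and is NP-hard
to approximate within any constant $c$ with $1\leq c<\gamma(h)$. \qed
\end{theorem}

Theorem~\ref{thm:hard} also shows that the known guarantees for a single
price~\cite{BJ20,GB21} cannot be improved by any polynomial-time algorithm,
unless $\mathrm{P}=\mathrm{NP}$.

\begin{corollary}\label{cor:single}
Let $0=t_0<t_1<\dots<t_r$ be rationals. For the family of all subsets of
$\{t_1,\dots,t_r\}$, the welfare gap and the approximation threshold both equal
$\sum_{j=1}^r(1-t_{j-1}/t_j)$. For $\{1,2\}$, this is $3/2$. For the family of
all finite sets of rationals in $[1,h]$, both equal $1+\ln h$.
\end{corollary}

\begin{proof}
Let $N_j$ be the number of bidders with $S_b\geq t_j$. The single price $t_j$
earns $t_jN_j$, and $W(v)=\sum_j(1-t_{j-1}/t_j)\,t_jN_j$. So the best single
price achieves the stated ratio against the welfare. This ratio equals
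$W(v)/\opt(v)$ for an instance with one item in which all the products $t_jN_j$
are equal. Over subsets of $[1,h]$, the supremum of the ratio is
$1+\int_1^h dt/t=1+\ln h$. Now apply Theorem~\ref{thm:hard}. \qed
\end{proof}

\section{General Item Restrictions}\label{sec:general}

An item might have several market values, such as a retail one and a wholesale
one, arbitrarily far apart. We now determine which restrictions allow a constant
ratio. The answer involves a geometric series, used to classify the valuations.

\begin{definition}
The \emph{width} of a finite set of positive numbers is the number of intervals
$[2^z,2^{z+1})$, with $z\in\mathbb{Z}$, that it intersects. The width of $\F$ is
the supremum of the widths of its members.
\end{definition}

\begin{theorem}\label{thm:width}
If an item restriction $\F$ has finite width $k$, then
$k/4\leq\Gamma(\F)\leq8ek$, and the problem on $\F$-instances has a
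polynomial-time $8ek$-approximation. If $\F$ has infinite width, then the
problem on $\F$-instances is NP-hard to approximate within every constant.
\end{theorem}

\begin{proof}
Suppose that $T\in\F$ has width $k$. Take one element from every second interval
that $T$ intersects. This gives $t_1<\dots<t_r$ with $r\geq k/2$ and
$t_j\geq2t_{j-1}$. By Corollary~\ref{cor:single}, $\Gamma(\F)\geq r/2\geq k/4$.
This proves the lower bound and, with Theorem~\ref{thm:hard}, the last claim.

Now let $\F$ have finite width $k$, and let $v$ be an $\F$-instance. For each
item $i$, let $C_i$ be the set of integers $z$ such that $T_i$ intersects
$[2^{z-1},2^{z+1})$. Then $|C_i|\leq2k$. Given $Z\subseteq\bigcup_iC_i$, set
\[ p_i=2^{\max(C_i\cap Z)-1} \]
if $C_i\cap Z\neq\emptyset$, and $p_i=V+1$ otherwise.

For each bidder $b$ with $S_b>0$, fix a favorite item $i$ and let
$z=\lfloor\log_2S_b\rfloor$, which belongs to $C_i$. Call $b$ \emph{good} if
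$z=\max(C_i\cap Z)$. A good bidder has utility at least
$S_b-2^{z-1}\geq2^{z-1}$. So the item $j$ that he takes satisfies
$2^{z-1}\leq v_{jb}\leq S_b<2^{z+1}$. This means that $z\in C_j\cap Z$, and
therefore he pays $p_j\geq2^{z-1}>S_b/4$.

Put each element of $\bigcup_iC_i$ into $Z$ independently with probability
$1/(2k)$. Then $b$ is good with probability at least
$\frac1{2k}(1-\frac1{2k})^{2k-1}\geq\frac1{2ek}$. Being good is a conjunction of
conditions on single elements, so its conditional probabilities are easy to
compute. The method of conditional expectations then finds a set $Z$ for which
the good bidders have total welfare at least $W(v)/(2ek)$. The profit is at
least $W(v)/(8ek)$. \qed
\end{proof}

The welfare estimates the optimal \emph{value} of an $\F$-instance within the
factor $\Gamma(\F)$. So, for that task, Theorem~\ref{thm:hard} is tight for
every restriction. When the items have market values, one can also find a
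pricing that comes arbitrarily close to this guarantee. The proof is in
Appendix~\ref{app:all}.

\begin{theorem}\label{thm:all}
If an item restriction $\F$ is contained in $\M_h$ for some $h$, then $\F$ has
approximation threshold $\Gamma(\F)$.
\end{theorem}

\section{Integrality Gaps of the MIP Formulations}\label{sec:mip}

Fernandes et al.\ compare the formulation (STM) of Shioda, Tun\c{c}el, and
Myklebust~\cite{STM11} with four of their own, named (I), (L), (P), and (U).
Let $\LR_G(v)$ be the value of the linear relaxation of formulation $G$. The
relaxation of (I) maximizes $\sum_{i,b}\hat p_{ib}$ over non-negative $x$, $p$,
and $\hat p$ such that, for all items $i,k$ and all bidders $b$,
\begin{gather*}
 \sum_{j\in I}x_{jb}\leq1,\qquad
 \sum_{j\in I}(v_{jb}x_{jb}-\hat p_{jb})\geq v_{kb}-p_k,\\
 \hat p_{ib}\leq v_{ib}x_{ib},\qquad
 p_i-R_i(1-x_{ib})\leq\hat p_{ib}\leq p_i .
\end{gather*}
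They prove that $\LR_{\mathrm I}(v)\leq\LR_G(v)$ for each of the five
formulations~\cite[Sect.~3]{FFFS13}. In each of them, the constraints bound the
objective by $\sum_{i,b}v_{ib}x_{ib}$, where $x\geq0$ and $\sum_ix_{ib}\leq1$.
So $\LR_G(v)\leq W(v)$. The relaxations can differ on a given instance, but they
have the same worst case.

\begin{theorem}\label{thm:mip}
For every item restriction $\F$ and each of the five formulations $G$, the
supremum of $\LR_G(v)/\opt(v)$ over the $\F$-instances is $\Gamma(\F)$. In
particular, it is $\gamma(h)$ for $\F=\M_h$.
\end{theorem}

\begin{proof}
The upper bound was noted above, and it suffices to prove the lower bound for
(I). Take an $\F$-instance and replace each item by $K$ identical items. The
result $v$ is an $\F$-instance with the same welfare. It also has the same
optimal profit, because only the cheapest of the $K$ items matters.

Set $p_i=(1-1/K)R_i$ for every item $i$. For each bidder $b$, set $x_{ib}=1/K$
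on the $K$ items that replace one of his favorites, and $x_{ib}=0$ elsewhere.
Let $\hat p_{ib}=(1-1/K)v_{ib}x_{ib}$. Then $\sum_jx_{jb}=1$ and, since
$R_k\geq v_{kb}$,
\[ \sum_{j\in I}(v_{jb}x_{jb}-\hat p_{jb})\;=\;\frac{S_b}{K}
   \;\geq\;\frac{v_{kb}}{K}\;\geq\;v_{kb}-p_k. \]
Also $\hat p_{ib}\leq\min\{v_{ib}x_{ib},\,p_i\}$ and
$p_i-R_i(1-x_{ib})=R_i(x_{ib}-1/K)\leq0$. So the solution is feasible, and
$\LR_{\mathrm I}(v)\geq(1-1/K)W(v)$. Let $K\to\infty$. \qed
\end{proof}

By Theorem~\ref{thm:hard}, no upper bound computable in polynomial time has a
smaller worst-case ratio on the $\F$-instances, unless
$\mathrm{P}=\mathrm{NP}$.

\section{Final Remarks}\label{sec:final}

Market values, which served in~\cite{FFFS13} to generate test instances, define
a variant of the problem whose approximation threshold can be determined
exactly. Under this restriction a uniform discount has the best worst-case ratio
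of any polynomial-time algorithm, unless $\mathrm{P}=\mathrm{NP}$.

Three questions remain. When each item has at most $k$ distinct positive
valuations, Theorem~\ref{thm:width} gives the order $\Theta(k)$ but not the
constant. Our reduction does not bound the number of items that a bidder wants,
so better ratios may be possible on sparse instances. Finally, we have not
proved a hardness result that matches Proposition~\ref{prop:gauss}.

\appendix

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

\begin{proof}
Discard the isolated bidders. Let $M_b$ be the largest $\mu_i$ over the
neighbors $i$ of $b$, and let $M=\sum_bM_b$. Since $\Ex\,v_{ib}\geq\mu_i$ on
every edge, $\Ex\,W(v)\geq M$. For large $N$, put $\tau=2\sqrt{\ln N}$,
$\eta=1/\ln\ln N$, and $h=(1+d\tau)/\eta$. Let $Z^*$ be the largest $Z_{ib}$.

If $Z^*\leq\tau$, then $R_i\leq(1+d\tau)\mu_i$ for every $i$. A bidder with
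$S_b>0$ who is not counted in $W_h(v)$ then has $S_b<R_i/h\leq\eta M_b$, where
$i$ is a favorite of his. So $W_h(v)\geq W(v)-\eta M$ in this case.

If $Z^*>\tau$, then $W(v)\leq M(1+dZ^*)$. For a standard Gaussian $Z$, both
$\Pr[Z>\tau]$ and $\Ex[Z\mathbf 1_{Z>\tau}]$ are at most
$e^{-\tau^2/2}=N^{-2}$. Summing over the edges gives
$\Ex[W(v)\mathbf 1_{Z^*>\tau}]\leq M(1+d)/N$.

Hence $\Ex\,W_h(v)\geq(1-\eta-(1+d)/N)\,\Ex\,W(v)$. The profit bound of
Lemma~\ref{lem:discount} holds for real valuations as well, and
$\gamma(h)=(1+o(1))\ln h=(\frac12+o(1))\ln\ln N$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

We need two standard lemmas. The first is a form of the discounting argument
attributed to Nisan (see~\cite{CHK07}).

\begin{lemma}\label{lem:nudge}
Let $0<\eps<1$, and suppose that $|v_{ib}-v'_{ib}|\leq\eps^2S_b$ for all $i$ and
$b$, where $S_b$ refers to $v$. Then, for every pricing $p$,
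\[ \sol_v((1-\eps)p)\;\geq\;(1-\eps)\bigl(\sol_{v'}(p)-2\eps W(v)\bigr). \]
\end{lemma}

\begin{proof}
Let $b$ take item $i$ in $v'$ under $p$, and item $k$ in $v$ under $(1-\eps)p$.
Either item may be null. Then $v'_{ib}-p_i\geq v'_{kb}-p_k$ and
$v_{kb}-(1-\eps)p_k\geq v_{ib}-(1-\eps)p_i$. Adding these gives
$\eps(p_k-p_i)\geq-2\eps^2S_b$, that is, $p_k\geq p_i-2\eps S_b$. Multiply by
$1-\eps$ and sum over $b$. \qed
\end{proof}

\begin{lemma}\label{lem:constant}
Instances with a bounded number of items can be solved in polynomial time.
\end{lemma}

\begin{proof}
Fix the choices of the bidders under an optimal pricing. Lowering any price
above $V$ to $V$ keeps these choices of maximum utility. The pricings in
$[0,V]^m$ under which they have maximum utility form a polytope, and their
profit is linear on it. So some vertex is an optimal pricing. A vertex is
determined by $m$ equations of the forms $p_i=0$, $p_i=V$, $p_i=v_{ib}$, and
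$p_i-p_k=v_{ib}-v_{kb}$. There are $\Oh(nm^2)$ such equations, and we try every
set of $m$ of them. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:all}]
The hardness is Theorem~\ref{thm:hard}. Let $\eps=1/N$ for a fixed integer
$N\geq2$. Given an $\F$-instance $v$, we find in polynomial time a pricing of
profit at least $(1/\Gamma(\F)-5\eps)W(v)$. This suffices, as
$\Gamma(\F)\leq\gamma(h)$ is finite. Discard the items with $T_i=\emptyset$, and
fix an integer $D$ with $(1+\eps^2)^D\geq h/\eps^2$.

\smallskip\noindent\emph{Rounding.}
The \emph{class} of a positive number $y$ is $\lfloor\log_{1+\eps^2}y\rfloor$.
The \emph{type} of item $i$ is the set of classes of the elements of $T_i$, and
the \emph{height} of a type is its largest class. Since $\F\subseteq\M_h$, each
class in a type is at most $D$ below its height. So at most $2^D$ types have any
given height.

For each type $\tau$ that occurs, pick one item of that type. For each class in
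$\tau$, pick one valuation of this item in that class. The picked valuations
form a set $T_\tau\in\F$. Define $v'_{ib}=0$ if $v_{ib}=0$ or
$v_{ib}<\eps^2S_b$. Otherwise let $v'_{ib}$ be the element of $T_\tau$ in the
class of $v_{ib}$, where $\tau$ is the type of $i$. Then
$|v_{ib}-v'_{ib}|\leq\eps^2S_b$.

\smallskip\noindent\emph{Merging.}
Form an instance $\bar v$ with one item for each type, where $\bar v_{\tau b}$
is the largest $v'_{ib}$ over the items $i$ of type $\tau$. It is an
$\F$-instance, and $W(\bar v)\geq(1-\eps^2)W(v)$. If $\bar p$ is a pricing of
$\bar v$ and $p$ gives each item the price of its type, then
$\sol_{v'}(p)=\sol_{\bar v}(\bar p)$.

\smallskip\noindent\emph{Cutting.}
We apply the shifting technique~\cite{HM85} to the heights; price scales are
separated in a similar way in~\cite{CRTT22}. If $\bar v_{\tau b}>0$, then some
item $i$ of type $\tau$ has $\eps^2S_b\leq R_i\leq hS_b$. Hence the heights of
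the types that $b$ values positively differ by at most $D$. Partition the
integers into blocks of $ND$ consecutive heights. There are $ND$ such
partitions, and the types valued by a given bidder fall into different blocks in
at most $D$ of them. Choose a partition in which the bidders so split have total
welfare at most $\eps W(\bar v)$, and delete those bidders.

The remaining instance $\hat v$ is an $\F$-instance. It is a disjoint union of
instances with at most $ND2^D$ items each, so Lemma~\ref{lem:constant} yields an
optimal pricing $\bar p$ for it. The deleted bidders make non-negative payments,
and therefore
\[ \sol_{v'}(p)\;=\;\sol_{\bar v}(\bar p)\;\geq\;\opt(\hat v)
   \;\geq\;\frac{W(\hat v)}{\Gamma(\F)}
   \;\geq\;\frac{(1-\eps)(1-\eps^2)}{\Gamma(\F)}\,W(v). \]
By Lemma~\ref{lem:nudge} and $\Gamma(\F)\geq1$, the pricing $(1-\eps)p$ has
profit at least $(1/\Gamma(\F)-5\eps)W(v)$ in $v$. \qed
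\end{proof}

\end{document}
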